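# SHARP PARAMETER CONDITIONS FOR A NEWTON-TYPE METHOD WITH GENERALIZED DISTANCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study bounded runs, with bounded Hessian shifts, of the interior Newton-type method with Armijo search due to Iusem and Solodov. Their convergence theorem requires the Bregman distance to be quasiconvex in its second argument. We prove that its conclusion holds for every boundary coercive Bregman function if and only if the lower bound imposed on the shifted Hessians exceeds twice the Armijo constant. Under this condition we obtain two stronger results. First, for proximal stepsizes bounded away from zero, all accumulation points are guaranteed to be stationary if and only if the partial sums of the stepsizes double within a fixed number of iterations. In that case the whole sequence converges if the problem has the Kurdyka–Łojasiewicz property. Second, for convex objectives and stepsizes in a compact positive interval, the objective error is $o(1/k)$. If also the Hessian is locally Hölder continuous, the iterates converge under a weighted square summability condition on the parameters, which is weaker than bounded variation. Examples show that the rate and the summability threshold are sharp.

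**Key words.** Newton method, Bregman distances, boundary stationarity, convergence of iterates, rate of convergence

**AMS subject classifications.** 90C25, 90C30

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is of class $C^2$ and the closed convex set $C$ has nonempty interior $C^0$. A point $\bar x\in C$ is *stationary* if $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$ for all $z\in C$.

Iusem and Solodov [16] proposed to compute, at the current iterate $x^i\in C^0$, the trial point

$$y^i=\arg\min_{y\in C}\ \langle\nabla f(x^i),y\rangle+\frac12\langle H_i(y-x^i),y-x^i\rangle+\frac1{\mu_i}D_g(y,x^i). \tag{1.2}$$

Here $D_g$ is a Bregman distance, and $H_i=\nabla^2f(x^i)+\nu_iI\succeq\rho I$ with $\nu_i\ge0$. The next iterate is found on the segment $[x^i,y^i]$ by an Armijo search with constant $\beta<\rho$. Their main result [16, Theorem 4.2] applies to bounded runs with $0<\mu_{\min}\le\mu_i\le\mu_{\max}$, provided $D_g(z,\cdot)$ is quasiconvex for all $z\in C^0$. It asserts that

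$$\text{for each } z\in C \text{ there is an accumulation point } \bar x \text{ with } \langle\nabla f(\bar x),z-\bar x\rangle\ge0. \tag{1.3}$$

For convex $f$, it follows that all accumulation points are solutions.

This theorem has three limitations. Quasiconvexity excludes many Bregman functions, including one of the three examples in [16]. The point $\bar x$ in (1.3) depends on $z$, so stationarity is not established. Finally, even in the convex case there is no rate and no convergence of the whole sequence.

More is known for methods without the term $H_i$. For convex problems, convergence and $O(1/k)$ rates were proved for Bregman proximal point and gradient methods in [8, 4]. Euclidean $o(1/k)$ rates appear in [15, 17]. Convergence proofs for varying distances usually require each distance to be at most $1+\eta_i$ times the preceding one, with $\sum\eta_i<\infty$ [12, 7]. The Newton method with Bregman distances of [14] has faster rates, but its distance is smooth and does not act as a barrier.

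For nonconvex problems, Bregman methods can linger near nonstationary boundary points [10]. Convergence to a stationary point was recently proved for subanalytic objectives, with the entropy in [11] and with a class of separable, strongly convex Bregman functions in [9]. Those results do not cover general $C^2$ objectives or general Bregman functions.

We address each of the three limitations. The iterates and the shifts $\nu_i$ are assumed bounded, $\mu_i\ge\mu_{\min}>0$, and $g$ is any boundary coercive Bregman function.

1. If $\rho>2\beta$, then (1.3) holds without quasiconvexity (Theorem 4.1). This restricts only constants chosen by the user. For every $\rho\in(\beta,2\beta]$, the method can converge to a nonoptimal point of a strongly convex problem (Example 5.1). For separable $g$ on a box, any $\rho>\beta$ suffices (Theorem 4.4).

2. Let $\rho>2\beta$, drop the upper bound on $\mu_i$, and put $M_k=\sum_{i<k}\mu_i$. Suppose that

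   $$\text{there is an integer } m\ge1 \text{ such that } M_{k+m}\ge2M_k \text{ for all } k. \tag{1.4}$$

   Then every accumulation point is stationary, and the sequence converges under the Kurdyka–Łojasiewicz property (Theorem 4.2). For *every* sequence $\{\mu_i\}$ violating (1.4), there is a problem with a nonstationary accumulation point (Example 5.2).

3. Let $\rho>2\beta$, let $\mu_i\le\mu_{\max}$, and let $f$ be convex. Then the objective error is $o(1/k)$. If $\nabla^2f$ is locally Hölder continuous, the iterates converge whenever $\mu_i\nu_i$ lies within $\varepsilon_i$ of a nonnegative sequence of bounded variation and $\sum\varepsilon_i^2/(i+1)<\infty$ (Theorem 4.3). For every nonincreasing $\{\varepsilon_i\}$ for which this series diverges, convergence can fail for a convex quadratic (Example 5.3).

Section 2 collects facts about Bregman functions, and Section 3 states the algorithm. The positive results are proved in Section 4 and their sharpness in Section 5. Section 6 discusses their scope.

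## 2 Bregman Functions

For $g:C\to\mathbb R$, $x\in C$ and $y\in C^0$, let

$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$

As in [16], we call $g$ a *boundary coercive Bregman function* if it has the following properties.

B1. On $C^0$, $g$ is of class $C^2$ with positive definite Hessian.

B2. On $C$, $g$ is continuous and strictly convex.

B3. For each $x\in C$, the sublevel sets of $D_g(x,\cdot)$ are bounded.

B4. If $y^k\in C^0$ and $y^k\to y$, then $D_g(y,y^k)\to0$.

B5. If $\{x^k\}\subset C$ is bounded, $y^k\in C^0$, $y^k\to y$ and $D_g(x^k,y^k)\to0$, then $x^k\to y$.

B6. If $y^k\in C^0$ tends to a boundary point of $C$, then $\langle\nabla g(y^k),z-y^k\rangle\to-\infty$ for each $z\in C^0$.

Given B2, the conclusion of B6 is equivalent to $D_g(z,y^k)\to\infty$. We shall use the three-point identity [8]

$$\langle\nabla g(x)-\nabla g(y),y-z\rangle=D_g(z,x)-D_g(z,y)-D_g(y,x). \tag{2.1}$$

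The next lemma is needed only for the examples. Its first part is known; see [19, 18].

**Lemma 2.1**

1. *If $C$ is polyhedral, then B1 and B2 imply B4 and B5.*
2. *Let $g_0$ satisfy B1–B6. Let $e$ be continuous on $C$ and of class $C^2$ on $C^0$, with $-\frac12\nabla^2g_0\preceq\nabla^2e\preceq\frac12\nabla^2g_0$. Then $g=g_0+e$ satisfies B1–B6.*

**Proof.** The gradient inequality gives

$$g(x)+g(y)-2g\Big(\frac{x+y}2\Big)\le D_g(x,y)\le g(x)-2g(y)+g(2y-x),$$

where the upper bound requires $2y-x\in C$. The lower bound and B2 yield B5. If $C$ is polyhedral and $x\in C$ is fixed, then $2y-x\in C$ for all $y\in C$ near $x$, so the upper bound yields B4.

For the second part, both $g-\frac12g_0$ and $\frac32g_0-g$ are convex on $C$. Hence $g$ is strictly convex and $\frac12D_{g_0}\le D_g\le\frac32D_{g_0}$. These bounds transfer B3–B6, and B1 is immediate. ∎

## 3 Statement of the Algorithm

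Let $g$ satisfy B1–B6. The minimand in (1.2) is strongly convex. By B6, it decreases initially along any segment from a boundary point to an interior point. Thus $y^i$ exists, is unique and lies in $C^0$. With

$$d^i=y^i-x^i,\qquad q^i=\nabla f(x^i)+H_id^i,$$

it is the only point of $C^0$ satisfying

$$\mu_iq^i=\nabla g(x^i)-\nabla g(y^i). \tag{3.1}$$

Since $\nabla g$ is monotone, (3.1) implies

$$\langle\nabla f(x^i),d^i\rangle\le-\langle H_id^i,d^i\rangle. \tag{3.2}$$

The following is Algorithm 3.1 of [16], except that no upper bound is imposed on $\mu_i$.

**Algorithm 3.1** *Fix $\rho>\beta>0$, $\gamma\in(0,1)$, $\mu_{\min}>0$ and $x^0\in C^0$. At iteration $i$, stop if $\nabla f(x^i)=0$. Otherwise select $\mu_i\ge\mu_{\min}$ and $\nu_i\ge0$ with $H_i=\nabla^2f(x^i)+\nu_iI\succeq\rho I$, and solve (1.2). Set $x^{i+1}=x^i+\alpha_id^i$, where $\alpha_i$ is the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ satisfying*

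$$f(x^i)-f(x^i+\alpha d^i)\ge\beta\alpha\|d^i\|^2. \tag{3.3}$$

## 4 Convergence Analysis

Throughout this section the run is infinite, so $d^i\neq0$ for all $i$. As in the analysis of [16], **the sequences $\{x^i\}$ and $\{\nu_i\}$ are taken to be bounded**. We write $\Omega$ for the compact set of accumulation points of $\{x^i\}$. The letter $c$ denotes positive constants which may depend on the run but not on the iteration.

The first lemma is essentially [16, Lemmas 4.1 and 4.2]. We recall the proof to show that it needs no upper bound on $\mu_i$.

**Lemma 4.1** *The values $f(x^i)$ decrease strictly to a limit $\bar f$, we have $f=\bar f$ on $\Omega$, and $\sum_i\|d^i\|^2<\infty$.*

**Proof.** By (3.2), $\|d^i\|\le\|\nabla f(x^i)\|/\rho$. Hence all $x^i$ and $y^i$ lie in a ball, on which $\|\nabla^2f\|\le L$ for some $L>0$. For $\alpha\in[0,1]$,

$$f(x^i)-f(x^i+\alpha d^i)\ge\alpha(\rho-L\alpha/2)\|d^i\|^2.$$

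Therefore $\alpha_i\ge\min\{1,2\gamma(\rho-\beta)/L\}$. Summing (3.3) proves the assertions. ∎

We put $\Delta_i=f(x^i)-\bar f>0$.

Eventual acceptance of the unit step is classical for Newton's method near a nondegenerate minimizer [13]. The same expansion works here at any accumulation point, because the Bregman term has a favorable sign however $g$ behaves near the boundary.

**Lemma 4.2** *Suppose that $\alpha_i<1$ along a subsequence on which $x^i\to\bar x$. Then $\rho\le2\beta$ and $\nabla^2f(\bar x)\succeq2(\rho-\beta)I$. In particular, if $\rho>2\beta$, then $\alpha_i=1$ for all large $i$.*

**Proof.** We have $d^i\to0$, and $\nabla^2f$ is uniformly continuous on bounded sets. Taylor's formula and (3.2) give

$$
\begin{aligned}
f(x^i)-f(y^i)&\ge\langle H_id^i,d^i\rangle-\tfrac12\langle(H_i-\nu_iI)d^i,d^i\rangle-o(\|d^i\|^2)\\
&\ge\Big(\frac{\rho+\nu_i}2-o(1)\Big)\|d^i\|^2 .
\end{aligned}
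$$

Along the subsequence the left side is less than $\beta\|d^i\|^2$. Hence $0\le\nu_i\le2\beta-\rho+o(1)$ there. Both conclusions follow, since $\nabla^2f(x^i)\succeq(\rho-\nu_i)I$. ∎

The next three theorems use $\rho>2\beta$ only to ensure that $\alpha_i=1$ eventually. Their hypotheses and conclusions are unaffected by deleting finitely many iterations. In their proofs we therefore assume $x^{i+1}=y^i$ for all $i$. Then (3.3), (3.1) and (2.1) give

$$\beta\|d^i\|^2\le\Delta_i-\Delta_{i+1}, \tag{4.1}$$

$$\mu_i\langle q^i,x^{i+1}-z\rangle\le D_g(z,x^i)-D_g(z,x^{i+1})\qquad(z\in C). \tag{4.2}$$

**Theorem 4.1** *Let $\rho>2\beta$. Then (1.3) holds. If $f$ is convex, every point of $\Omega$ solves (1.1).*

**Proof.** Fix $z\in C$. By (4.2), the partial sums of $\sum_i\mu_i\langle q^i,x^{i+1}-z\rangle$ are at most $D_g(z,x^0)$. Since $\sum\mu_i=\infty$,

$$\liminf_{i\to\infty}\ \langle q^i,x^{i+1}-z\rangle\le0.$$

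Also $q^i-\nabla f(x^{i+1})\to0$. Passing to a convergent subsequence gives (1.3). For convex $f$ we obtain $f(z)\ge f(\bar x)=\bar f$, so $\bar f$ is the optimal value. ∎

We turn to stationarity of all accumulation points. Let $P_C$ be the Euclidean projection onto $C$. The residual

$$R(x)=\|x-P_C(x-\nabla f(x))\|$$

is continuous and vanishes exactly at the stationary points.

Let $N_C$ denote the normal cone. Problem (1.1) has the *Kurdyka–Łojasiewicz (KL) property* at $\bar x$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$, and a continuous concave $\phi:[0,\eta)\to\mathbb R_+$, of class $C^1$ on $(0,\eta)$ with $\phi(0)=0$ and $\phi'>0$, such that

$$\phi'(f(x)-f(\bar x))\ \operatorname{dist}(0,\nabla f(x)+N_C(x))\ge1 \tag{4.3}$$

whenever $x\in C\cap U$ and $0<f(x)-f(\bar x)<\eta$. This holds, for instance, when $f$ and $C$ are semialgebraic [3]. If it holds at each point of a compact set on which $f$ is constant, then one pair $\eta,\phi$ serves on a neighborhood of the whole set [6, Lemma 6].

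**Theorem 4.2** *Let $\rho>2\beta$ and let (1.4) hold. Then $\sum_kR(x^k)^2<\infty$. In particular, every point of $\Omega$ is stationary and $\min_{i\le k}R(x^i)=o(k^{-1/2})$.*

*If, in addition, (1.1) has the KL property at each point of $\Omega$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a stationary point.*

**Proof.** For $k\ge1$, summing (3.1) gives

$$v^k:=\frac1{M_k}\sum_{i<k}\mu_iq^i=\frac{\nabla g(x^0)-\nabla g(x^k)}{M_k}.$$

The vectors $v^k$ are bounded, and hence so are the points $z^k=P_C(x^k-v^k)$. The projection inequality, (2.1) and the continuity of $D_g(\cdot,x^0)$ yield

$$\|x^k-z^k\|^2\le\langle v^k,x^k-z^k\rangle\le\frac{D_g(z^k,x^0)}{M_k}\le\frac c{M_k}. \tag{4.4}$$

Define

$$e_k=M_k^{-1/2}+\sum_{j<k}\frac{M_{j+1}}{M_k}\|d^j\|.$$

For $i<k$ we have $\|q^i-\nabla f(x^k)\|\le c\sum_{j=i}^{k-1}\|d^j\|$. Averaging with weights $\mu_i/M_k$ and using (4.4), we find

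$$R(x^k)\le\|x^k-z^k\|+\|v^k-\nabla f(x^k)\|\le ce_k. \tag{4.5}$$

Let $\theta=2^{-1/m}$. By (1.4), $M_j/M_k\le2\theta^{k-j}$ for $j\le k$. Thus

$$e_k\le c\theta^{k/2}+c\sum_{j<k}\theta^{k-j}\|d^j\|.$$

Young's inequality for convolutions and Lemma 4.1 now give

$$\sum_{k\ge1}e_k^2<\infty,\qquad \sum_{k=1}^Ne_k\le c\Big(1+\sum_{j<N}\|d^j\|\Big)\quad\text{for all }N. \tag{4.6}$$

Together with (4.5), this proves the first part.

For the second part we adapt the argument of [3, 6], applying (4.3) at $z^k$ rather than at the interior point $x^k$. Since $x^k-v^k-z^k\in N_C(z^k)$, (4.5) gives

$$\operatorname{dist}(0,\nabla f(z^k)+N_C(z^k))\le ce_k.$$

By (4.4) and (4.5),

$$f(x^k)-f(z^k)\le\langle\nabla f(x^k),x^k-z^k\rangle+c\|x^k-z^k\|^2\le ce_k^2.$$

Moreover, $\operatorname{dist}(z^k,\Omega)\to0$ and $f(z^k)\to\bar f$. For large $k$, either $\Delta_k\le2ce_k^2$ or $f(z^k)-\bar f\ge\Delta_k/2$. In the latter case, (4.3) and the concavity of $\phi$ give $ce_k\phi'(\Delta_k/2)\ge1$. So in both cases $e_k\omega'(\Delta_k)\ge1$, where $\omega(t)=A(\phi(t/2)+\sqrt t)$ and $A$ is a large constant.

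Since $\omega$ is concave, (4.1) implies

$$\beta\|d^k\|^2\le e_k\big(\omega(\Delta_k)-\omega(\Delta_{k+1})\big).$$

Consequently, for every $\kappa>0$,

$$\|d^k\|\le\kappa e_k+\frac{\omega(\Delta_k)-\omega(\Delta_{k+1})}{4\kappa\beta}.$$

Sum from a fixed large index to $N$ and use (4.6), with $\kappa$ so small that $\kappa c\le1/2$. This bounds $\sum_{k\le N}\|d^k\|$ independently of $N$. ∎

Dividing $\nabla g$ by the elapsed time is a known way to prove stationarity of the limit of a *convergent* trajectory; see [2] and [9, Lemma 1]. Condition (1.4) concentrates the average $v^k$ on the latest iterations, so convergence need not be known in advance. Geometrically increasing stepsizes were used for another purpose in policy mirror descent [21].

We now return to the stepsizes of [16] and consider convex problems.

**Theorem 4.3** *Let $\rho>2\beta$, let $\mu_i\le\mu_{\max}$ for all $i$, and let $f$ be convex. Then*

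$$f(x^k)-\min_Cf=o(1/k).$$

*Suppose also that $\nabla^2f$ is locally Hölder continuous, and that there are numbers $\sigma_i\ge0$ with*

$$\sum_i|\sigma_{i+1}-\sigma_i|<\infty,\qquad\sum_i\frac{(\mu_i\nu_i-\sigma_i)^2}{i+1}<\infty. \tag{4.7}$$

*Then $\sum_k(f(x^k)-\min_Cf)<\infty$ and $\{x^k\}$ converges to a solution of (1.1).*

**Proof.** By Theorem 4.1, $\bar f=\min_Cf$. Let $z\in\Omega$. Convexity, (4.2) and the estimate $\|q^i-\nabla f(x^{i+1})\|\le c\|d^i\|$ give

$$\mu_{\min}\Delta_{i+1}\le D_g(z,x^i)-D_g(z,x^{i+1})+c\|d^i\|\,\|x^{i+1}-z\|. \tag{4.8}$$

The last term need not be summable. We therefore sum over a finite window and let $z$ depend on the window. Put

$$\delta_j=\min_{z\in\Omega}\big(D_g(z,x^j)+\|z-x^j\|^2\big).$$

Every subsequence of $\{x^j\}$ has a further subsequence converging to a point of $\Omega$. Hence $\delta_j\to0$ by B4.

Let $j<k$, let $z$ attain $\delta_j$, and set $\Lambda=\sum_{i=j}^{k-1}\|d^i\|$. For $j\le i<k$ we have $\|x^{i+1}-z\|\le\Lambda+\sqrt{\delta_j}$. By (4.1), $\beta\Lambda^2\le(k-j)(\Delta_j-\Delta_k)$. Summing (4.8) thus gives, for a constant $A$,

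$$(k-j)\Delta_k\le A\big(\delta_j+(k-j)(\Delta_j-\Delta_k)\big).$$

With $\theta=A/(1+A)<1$, we obtain

$$\Delta_k\le\theta\Delta_j+\frac{\delta_j}{k-j}.$$

Fix $\lambda\in(\theta,1)$ and $\theta'\in(\theta/\lambda,1)$, and take $j=\lfloor\lambda k\rfloor$. For large $k$,

$$k\Delta_k\le\theta'j\Delta_j+\frac{\delta_j}{1-\lambda}.$$

By induction, $\{k\Delta_k\}$ is bounded. Taking upper limits then shows that $k\Delta_k\to0$.

Now assume the additional hypotheses. Write

$$\mu_iq^i=\mu_i\nabla f(x^{i+1})+\sigma_id^i+\xi^i.$$

If $a>0$ is a Hölder exponent of $\nabla^2f$ on a ball containing the iterates, then $\|\xi^i\|\le\varepsilon_i\|d^i\|$ with

$$\varepsilon_i=|\mu_i\nu_i-\sigma_i|+c\|d^i\|^a.$$

The rate just proved and (4.1) give $\|d^i\|^2=o(1/i)$. Hence $\sum\varepsilon_i^2/(i+1)<\infty$.

Fix $z\in\Omega$ and put $V_i=D_g(z,x^i)+\frac{\sigma_i}2\|x^i-z\|^2$. Since $2\langle d^i,x^{i+1}-z\rangle\ge\|x^{i+1}-z\|^2-\|x^i-z\|^2$, inequality (4.2) implies

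$$\mu_{\min}\Delta_{i+1}\le V_i-V_{i+1}+c|\sigma_{i+1}-\sigma_i|+c\varepsilon_i\|d^i\|. \tag{4.9}$$

Let $T_N=\sum_{i<N}\Delta_i$. Summation by parts in (4.1) gives $\beta\sum_{i<N}(i+1)\|d^i\|^2\le T_N$. By the Cauchy–Schwarz inequality,

$$\sum_{i<N}\varepsilon_i\|d^i\|\le c\sqrt{T_N}.$$

Summing (4.9), we obtain $T_N\le c+c\sqrt{T_N}$. Thus $\sum\Delta_i$ and $\sum\varepsilon_i\|d^i\|$ are both finite.

By (4.9), the nonnegative sequence $\{V_i\}$ has summable upward increments, so it converges. By B4 it tends to zero along a subsequence on which $x^i\to z$. Hence $D_g(z,x^i)\to0$, and B5 shows that every accumulation point equals $z$. ∎

Condition (4.7) permits arbitrary oscillations of size $1/\log i$ in $\mu_i\nu_i$. In contrast, the monotonicity condition of [12, 7], applied to the functions $g+\frac12\mu_i\nu_i\|\cdot\|^2$, forces $\{\mu_i\nu_i\}$ to have bounded variation.

Our last positive result covers the entire range $\rho>\beta$ for separable functions. These include all three examples of [16].

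**Theorem 4.4** *Let $C$ be a product of closed intervals $I_j$, let $g(x)=\sum_jg_j(x_j)$, and let $\rho>\beta$. Then at least one of the following holds.*

1. *We have $\alpha_i=1$ for all large $i$, and Theorems 4.1–4.3 apply without the hypothesis $\rho>2\beta$.*
2. *The sequence $\{x^i\}$ converges to a stationary point at which $\nabla^2f$ is positive definite.*

*In either case the conclusions of Theorem 4.1 hold.*

**Proof.** Suppose that $\alpha_i<1$ infinitely often. By Lemma 4.2, $\nabla^2f$ is positive definite on an open ball $U$ centered at some $\bar x\in\Omega$.

Let $\hat x\in\Omega$. If $\hat x_j$ is interior to $I_j$, divide the $j$th component of (3.1) by $\mu_i$ and pass to the limit to obtain $\partial_jf(\hat x)=0$. Hence two points $x',x''\in\Omega\cap U$ in the relative interior of the same face of $C$ satisfy $\langle\nabla f(x')-\nabla f(x''),x'-x''\rangle=0$, and so they coincide. There are finitely many faces, so $\bar x$ is isolated in $\Omega$. The accumulation set of a bounded sequence with vanishing increments is connected. Therefore $x^i\to\bar x$.

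Suppose that $\bar x_j$ is the left endpoint of $I_j$ and $\partial_jf(\bar x)<0$. Then $q^i_j<0$ for large $i$, and (3.1) gives $x^{i+1}_j>x^i_j>\bar x_j$. This contradicts convergence. Right endpoints are treated in the same way. Thus $\bar x$ is stationary. ∎

## 5 Sharpness of the Conditions

In each example we prescribe a sequence and then build data for which it satisfies (3.1) and (3.3). Interpolation of a different kind was used to construct counterexamples for convex algorithms in [5]. All runs below satisfy the standing assumptions of Section 4.

Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$.

**Example 5.1 (the condition $\rho>2\beta$).** *Let $\beta<\rho\le2\beta$, $\gamma\in(0,1)$ and $\mu_i\equiv\mu>0$. There are a strongly convex $f$ of class $C^2$, a function $g$ satisfying B1–B6 on $C=\mathbb R\times\mathbb R_+$, and a run of Algorithm 3.1 converging to a nonstationary point.*

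**Proof.** We may take $\beta=1/2$ and $\mu=1$. The general case follows on multiplying $f$ and $\nu_i$ by $2\beta$, and $g$ by $2\beta\mu$. Constants in this proof depend only on $\gamma$ and $\chi$.

Write $x=(t,s)$ and let

$$g_0(t,s)=(t^2+s)^2+s\log s,\qquad\text{so that}\qquad\nabla^2g_0\succeq\operatorname{diag}\big(4(t^2+s),\,1/s\big).$$

Properties B1, B2 and B6 are clear. With $u=t^2+s$ we have $D_{g_0}(x,y)\ge(u(x)-u(y))^2$, which gives B3. Lemma 2.1 gives B4 and B5.

For a small $t_0\in(0,1]$, define

$$t_{2k+1}=(1-\gamma)t_{2k},\qquad t_{2k+2}=\tfrac12t_{2k+1},\qquad s_{2k}=s_{2k+1}=t_{2k}^5.$$

The intended run is

$$x^i=(t_i,s_i),\qquad y^{2k}=(0,s_{2k}),\qquad y^{2k+1}=x^{2k+2},\qquad\nu_{2k}=0,\qquad\nu_{2k+1}=1.$$

Choose $\delta\in(0,1/2)$, depending only on $\gamma$, so that the intervals $|t-t_i|\le\delta t_i$ are disjoint. Put $\chi_i(t)=\chi((t-t_i)/(\delta t_i))$.

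*The objective.* Let $p_i=\partial_tg_0(x^i)-\partial_tg_0(y^i)=O(t_i^3)$, and set

$$f(t,s)=\tfrac12t^2+\tfrac12(s-1)^2+\sum_i\big(-t_i^3+p_i(t-t_i)\big)\chi_i(t).$$

The $i$th summand and its first two derivatives are $O(t_i^3)$, $O(t_i^2)$ and $O(t_i)$. So $f$ is of class $C^2$, and it is strongly convex for small $t_0$. Also $\nabla^2f(x^i)=I$, whence $H_i\succeq I\succeq\rho I$.

*The Bregman function.* Let $g=g_0+e$, where

$$e(t,s)=\sum_ib_i\,s\,\chi_i(t)\,\chi\Big(\frac{\log(s/s_i)}Q\Big),\qquad Q\ge1.$$

The sum is locally finite in $C^0$, with $\nabla e(x^i)=(0,b_i)$ and $\nabla e(y^{2k})=0$. The $t$-component of (3.1) holds by the choice of $p_i$, because $t_i+(1+\nu_i)d^i_t=0$. The $s$-component holds if we put

$$b_{2k}=\zeta_{2k},\qquad b_{2k+1}=\zeta_{2k+1}+b_{2k+2},$$

where

$$\zeta_i=s_i-1+(1+\nu_i)d^i_s+\partial_sg_0(y^i)-\partial_sg_0(x^i).$$

The ratio $s_{2k+2}/s_{2k}$ depends only on $\gamma$, so $|b_i|\le c$. In particular, $e$ extends continuously by zero to $s=0$.

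On the support of the $i$th term of $e$ we have $s\le c\exp(Q)t_i^5$ and

$$|e_{ss}|\le\frac c{Qs},\qquad|e_{ts}|\le\frac c{t_i},\qquad|e_{tt}|\le\frac{cs}{t_i^2}.$$

Therefore

$$|\langle\nabla^2e\,v,v\rangle|\le c\Big(Q^{-1}+\sqrt{t_0\exp Q}+t_0\exp Q\Big)\langle\nabla^2g_0\,v,v\rangle .$$

Take $Q$ large and then $t_0$ small. By Lemma 2.1, $g$ satisfies B1–B6.

*The line search.* For even $i$, we have $\|d^i\|=t_i$. The unit step decreases $f$ by $t_i^2/2-t_i^3$, so it is rejected. The step $\gamma$ decreases $f$ by at least $(\gamma-\gamma^2/2)t_i^2-t_i^3$. This exceeds $\gamma t_i^2/2$ for small $t_0$, so that step is accepted. For odd $i$, the unit step decreases $f$ by $3t_i^2/8+O(t_i^3)$, while $\beta\|d^i\|^2=t_i^2/8+O(t_i^{10})$. Hence it is accepted.

Thus $\{x^i\}$ is a run of the algorithm. It converges to $(0,0)$, where $\nabla f=(0,-1)$. ∎

The next construction combines a spiral of the "Mexican hat" type [1] with the boundary trapping effect studied in [10]. The revolutions are timed to take place while $M_k$ is nearly constant.

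**Example 5.2 (condition (1.4)).** *Let $\rho>\beta>0$ and $\gamma\in(0,1)$. Let $\mu_i\ge\mu_{\min}$ be any sequence violating (1.4). On $C=\mathbb R^2\times\mathbb R_+$, let $g(u,s)=\frac12\|u\|^2+s\log s$. There are a bounded function $f$ of class $C^2$ and a run of Algorithm 3.1 with these $\mu_i$ that has a nonstationary accumulation point.*

**Proof.** Since $M_k$ increases to infinity, (1.4) would follow, after enlarging $m$, from its validity for all large $k$. So for every $m$ there are infinitely many $k$ with $M_{k+m}<2M_k$. Splitting long windows of this kind into equal parts shows that, for every $j$, there are arbitrarily large $k$ with

$$M_{k+2^j}\le(1+2^{-j})M_k. \tag{5.1}$$

Choose a smooth, compactly supported $\psi:\mathbb R^2\to[-1,1]$ which equals $1$ on an open disc about $(1,0)$ and satisfies $\psi(-1,0)=-1$. Let $L$ bound the norm of the Hessian of $s\psi(u)$ on $\mathbb R^2\times[0,1]$. Put

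$$N=\rho+2L+1/\mu_{\min},\qquad\nu_i=N-1/\mu_i\in[\rho+2L,N].$$

*The planar motion.* Let $\Gamma(\theta)=(1+1/\theta)(\cos\theta,\sin\theta)$. For a large integer $j_0$, set

$$\theta_0=2\pi j_0,\qquad\theta_{i+1}=\theta_i+h_i,\qquad u^i=\Gamma(\theta_i),\qquad\delta^i=u^{i+1}-u^i.$$

The increments $h_i$ are defined in stages $j=j_0,j_0+1,\dots$. Let $\ell_j=2\pi2^{-j}$. Stage $j$ begins with a *pause* of $P_j\ge j$ steps, the $p$th of which has increment

$$\max\big\{\ell_{j-1}\exp(-p/j),\ \ell_j\exp(-(P_j+1-p)/j)\big\}.$$

It ends with a *lap* of $2^j$ steps of increment $\ell_j$. We choose $P_j$ so that the lap begins at an index $k_j\ge j^2$ satisfying (5.1).

By construction, $h_{i+1}/h_i\to1$, and $h_i\le2\ell_j$ in stage $j$. The increments of the $j$th pause add up to at most $3j\ell_j$. For large $j_0$, the following therefore hold:

- all pause iterates lie in the disc where $\psi=1$;
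- $|\langle\nabla\psi(u^i),\delta^i\rangle|\le1/2$ for all $i$;
- for every $k$, the sum of $\mu_i$ over lap indices $i<k$ is at most $2^{1-j_0}M_k\le M_k/10$.

*The last coordinate.* Let $s_0=\min\{1,1/(2N)\}$. Define $s_{i+1}>0$ as the unique solution of

$$\log s_{i+1}-\log s_i=-\mu_i\big(\psi(u^i)+\langle\nabla\psi(u^i),\delta^i\rangle+\nu_i(s_{i+1}-s_i)\big). \tag{5.2}$$

If $s_i\le s_0$, the right side is at most $-\mu_i/2$ in a pause and at most $2\mu_i$ in a lap. By induction,

$$s_k\le s_0\exp(-M_k/4)\le\exp(-\mu_{\min}k/4). \tag{5.3}$$

*The objective.* Put

$$v^i=-N\delta^i-s_i\nabla^2\psi(u^i)\delta^i-s_{i+1}\nabla\psi(u^i),\qquad F_i=-\sum_{l\ge i}\langle v^l,\delta^l\rangle.$$

The last two terms of $v^i$ vanish in pauses. They are $o(h_i)$ in laps, by (5.3) and $k_j\ge j^2$. Hence $v^i=-Nh_i\Gamma'(\theta_i)+o(h_i)$, and

$$\|v^{i+1}-v^i\|=o(h_i). \tag{5.4}$$

In stage $j$, both $v^i$ and $F_i$ are $O(2^{-j})$. They are thus exponentially small in $\theta_i$.

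Let $E$ be the compact set consisting of the points $u^i$ and the unit circle. Assign the value $F_i$ and the gradient $v^i$ to $u^i$, and zero data to the circle. By Whitney's theorem [20], such data $(F_a,v_a)_{a\in E}$ extend to a function $F\in C^2(\mathbb R^2)$ with $\nabla^2F=0$ on $E$, provided that

$$v_b-v_a=o(\|b-a\|),\qquad F_b-F_a-\langle v_a,b-a\rangle=o(\|b-a\|^2) \tag{5.5}$$

uniformly for $a,b\in E$ as $\|b-a\|\to0$.

The $u^i$ are isolated in $E$, so only large indices matter in (5.5). If $0<\theta_k-\theta_i\le\pi$, then $\|u^k-u^i\|$ is comparable to $\theta_k-\theta_i$. In this case (5.5), in either order, follows by summing (5.4) and using $F_k-F_i=\sum_{l=i}^{k-1}\langle v^l,\delta^l\rangle$. All later points $u^k$, and all points of the circle, are at distance at least $c/\theta_i^2$ from $u^i$. For these pairs, (5.5) follows from the exponential smallness of the data. Pairs on the circle are trivial. So $F$ exists.

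Let $f(u,s)=F(u)+s\psi(u)$ and $x^i=(u^i,s_i)$. Then $H_i\succeq(\rho+L)I$. The definition of $v^i$ and (5.2) say exactly that (3.1) holds with $y^i=x^{i+1}$. Since $F_{i+1}-F_i=\langle v^i,\delta^i\rangle$, (3.2) gives

$$f(x^{i+1})-f(x^i)\le\langle\nabla f(x^i),d^i\rangle+\tfrac L2\|d^i\|^2\le-\rho\|d^i\|^2.$$

So every unit step is accepted. The point $(-1,0,0)$ is an accumulation point, and there $\nabla f=(0,0,-1)$. Finally, multiplying $f$ by a smooth cutoff equal to $1$ on a large ball makes it bounded without changing the run. ∎

The distance in Example 5.2 is convex in its second argument, and every bounded sequence $\{\mu_i\}$ violates (1.4). Hence, under the hypotheses of [16], conclusion (1.3) cannot be strengthened to stationarity of all accumulation points.

**Example 5.3 (condition (4.7)).** *Let $\nu\ge\rho>\beta>0$ and $\gamma\in(0,1)$. Let $\{\varepsilon_i\}$ be positive and nonincreasing, with $\sum\varepsilon_i^2/(i+1)=\infty$. On $C=\mathbb R^2\times\mathbb R_+$, let $f(r,t,s)=\frac12t^2+s$. There are a function $g$ satisfying B1–B6 and a bounded, nonconvergent run of Algorithm 3.1 with $\mu_i\equiv1$ and $|\nu_i-\nu|\le\varepsilon_i$.*

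**Proof.** We may assume $\varepsilon_i\le1$. Put $\nu_{3k}=\nu+\varepsilon_{3k}$, and $\nu_i=\nu$ for all other $i$. Define

$$S_i=\sum_{j\le i}\frac{\varepsilon_j^2}{j+1},\qquad w_i=\frac{\kappa\varepsilon_i}{(i+1)S_i},\qquad s_i=\sum_{j\ge i}w_j^2,$$

where $\kappa>0$ is so small that $(\nu+1)w_0^2\le1/2$. The sequence $\{w_i\}$ decreases. By the Abel–Dini theorem,

$$\sum_i(i+1)w_i^2<\infty,\qquad\sum_i\varepsilon_iw_i=\infty. \tag{5.6}$$

The intervals $J_i=\{s:|s-s_i|\le w_i^2/3\}$ are disjoint. Choose $\varphi\in C^2(0,\infty)$ with $\varphi''>0$, with $\varphi''=1$ for large $s$, and with

$$\int_{s_{i+1}}^{s_i}\varphi''=1-\nu_iw_i^2,\qquad\varphi''\ge\frac1{2w_i^2}\ \text{ on }J_i. \tag{5.7}$$

This is possible because the lower bounds contribute $1/3$ to each integral, whose prescribed value lies in $[1/2,1]$. Then $\varphi'(s)\to-\infty$ as $s\downarrow0$, and $|\varphi'|\le c(i+1)$ on $[s_{i+1},s_i]$. By (5.6), $\varphi$ extends continuously to $0$. With Lemma 2.1, it follows that

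$$g_0(r,t,s)=\tfrac12(r-t)^2+\tfrac12t^2+\varphi(s)$$

satisfies B1–B6.

Let $G(\tau)=\tau+2-1/(1+\tau)$. Let $a_k=\pm\eta w_{3k+2}$, with $\eta>0$ and the signs to be chosen. Set

$$t_{3k}=0,\qquad t_{3k+1}=a_k,\qquad t_{3k+2}=-\big(1+G(\nu_{3k})-G(\nu)\big)a_k.$$

Starting from $r_0=b_0=0$, define

$$r_{i+1}-r_i=\frac{t_{i+1}-t_i}{1+\nu_i},\qquad b_{i+1}-b_i=-t_{i+1}-G(\nu_i)(t_{i+1}-t_i). \tag{5.8}$$

The increments of $b_i$ for $i=3k,3k+1,3k+2$ add up to zero. Hence $b_{3k}=0$ and $|b_i|\le c\eta w_i$, with $c$ independent of $\eta$ and of the signs.

Let $g=g_0+e$, where

$$e(r,t,s)=\sum_ib_i(t-t_i)\,\chi\Big(\frac{t-t_i}{w_i}\Big)\,\chi\Big(\frac{3(s-s_i)}{w_i^2}\Big).$$

For $s\in J_i$,

$$|e|\le c\eta w_i^2,\qquad|e_{tt}|\le c\eta,\qquad|e_{ts}|\le c\eta/w_i,\qquad|e_{ss}|\le c\eta/w_i^2.$$

In view of (5.7), Lemma 2.1 applies for small $\eta$. At $x^i=(r_i,t_i,s_i)$ we have

$$\nabla g(x^i)=\big(r_i-t_i,\ 2t_i-r_i+b_i,\ \varphi'(s_i)\big).$$

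Thus (5.7) and (5.8) give (3.1) with $y^i=x^{i+1}$. Since $f$ is a convex quadratic, (3.2) yields $f(x^i)-f(x^{i+1})\ge\nu_i\|d^i\|^2$. So all unit steps are accepted.

Finally,

$$r_{3k+3}-r_{3k}=-\frac{\varepsilon_{3k}a_k}{(1+\nu)(1+\nu_{3k})}.$$

These increments tend to zero. Their absolute values have infinite sum, by (5.6) and monotonicity. Choose the signs so that $r_{3k}$ increases until it exceeds $1$, then decreases until it is negative, and so on. The run is bounded and does not converge. ∎

The rate in Theorem 4.3 is also sharp. Take $f(s)=s$ on $\mathbb R_+$, with $\mu_i\equiv1$ and $\nu_i\equiv\nu\ge\rho$. Choosing $\varphi$ as above, with $\int_{s_{i+1}}^{s_i}\varphi''=1-\nu(s_i-s_{i+1})$, realizes any positive, strictly decreasing, summable sequence with $s_0\le1/(2\nu)$ as a run. Given positive numbers $\delta_k\to0$, choose increasing indices $k_j\ge1$ with $\sum_jj\delta_{k_j}<\infty$. Let $s_k$ be a small multiple of

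$$2^{-k}+\sum_{j:\,k_j\ge k}j\delta_{k_j}/k_j.$$

This sequence is summable, but it is not $O(\delta_k/k)$.

## 6 Concluding Remarks

Quasiconvexity enters the analysis of [16] only to compare a shortened step with a full one. When $\rho>2\beta$, shortened steps eventually disappear. When $\rho\le2\beta$, they can undo the progress made in the variable $\nabla g(x^i)$, as in Example 5.1.

Theorems 4.1 and 4.2 use only B1, B2 and B6. This matters because, for compact $C$, property B4 forces $C$ to be a polytope [18]. These two theorems therefore also apply to curved sets, such as the unit ball with $g(x)=-\sqrt{1-\|x\|^2}$.

Compared with [9, 11], Theorem 4.2 needs no separability or subanalyticity assumption on $g$, and its stationarity assertion holds for every $C^2$ objective. The price is the growth condition (1.4), which may make the subproblems ill-conditioned. Example 5.2 shows that this price cannot be avoided in such generality.

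We have kept the boundedness assumptions of [16], and we have not treated the curvilinear variant proposed there, whose analysis does not involve quasiconvexity. We do not know whether Hölder continuity of the Hessian can be omitted from the second part of Theorem 4.3.
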